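\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{A nested-ball proof of convergence for the two-step inertial Bregman
proximal alternating linearized minimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In this paper, we give a short, self-contained proof of the convergence theorem
of Guo and Zhao for their two-step inertial Bregman proximal alternating
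linearized minimization algorithm. Each iteration minimizes the objective plus
a smooth remainder, and this one fact yields the sufficient decrease, relative
error and continuity conditions. We then centre an explicit ball at each
iterate and show that, once a ball lies in the Kurdyka--{\L}ojasiewicz
neighbourhood, all later balls are nested inside it. Finite length and
convergence follow at once. The parameter range is unchanged, and the
Kurdyka--{\L}ojasiewicz property is used at only one cluster point.

\vskip 0.4cm
\noindent{\bf Key words}: Nonconvex and nonsmooth optimization; Proximal
alternating linearized minimization; Inertial extrapolation; Bregman distance;
Kurdyka--{\L}ojasiewicz property; Nested balls.

\section{Introduction}

We are concerned with the two-block problem
\begin{equation}\label{MP}
\min_{x\in\R^l,\ y\in\R^m} L(x,y)=f(x)+Q(x,y)+g(y).
\end{equation}
Here $f$ and $g$ are proper lower semicontinuous functions with values in
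$(-\infty,+\infty]$, and $Q$ is a real-valued $C^1$ function whose gradient is
Lipschitz on bounded sets. The functions $f$, $g$ and $L$ are bounded below.
None of them need be convex.

Attouch et al.\ \cite{ABRS} treated \eqref{MP} by proximal alternating
minimization. Bolte et al.\ \cite{BST} linearized the coupling term and obtained
the proximal alternating linearized minimization (PALM) algorithm
\[
\begin{cases}
x_{k+1}\in\argmin_x\{f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle
 +\frac1{2\lambda_k}\|x-x_k\|^2\},\\
y_{k+1}\in\argmin_y\{g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle
 +\frac1{2\mu_k}\|y-y_k\|^2\}.
\end{cases}
\]
Pock and Sabach \cite{PS} added inertia to PALM, and Zhao et al.\ \cite{ZQ}
equipped alternating minimization with two inertial steps and Bregman
distances. Guo and Zhao \cite{GZ} combined these features in
Algorithm~\ref{alg} below. Their main result \cite[Theorem~3.1]{GZ} says that
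the iterates have finite length and converge to a critical point, provided an
auxiliary ``benefit function'' has the Kurdyka--{\L}ojasiewicz (KL) property at
one cluster point. They verify three conditions (H1)--(H3) block by block, and
then invoke an abstract convergence theorem from \cite{ZQ}.

Abstract theorems of this kind go back to Attouch et al.\ \cite{ABS}. Their
delicate point is that the KL inequality is local, so the iterates must be
shown to stay where it holds. There are two standard ways to do this. The
first, used in \cite{ABS} and adapted to one inertial step by Ochs et al.\
\cite[Lemma~3.5, Corollary~3.6, Theorem~3.7]{OCBP}, fixes two radii and a
smallness condition on the starting point. It then runs a joint induction on the
position of the iterate and on a partial sum of step lengths, with a separate
estimate for the next step. The second, due to Bolte et al.\ \cite{BST}, makes
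the KL inequality uniform over the whole cluster set and then sums a recursive
inequality. Multi-step convergence theorems for KL functions are given by Liang
et al.\ \cite{LFP} and Ochs \cite{O}. Uniformization needs the KL property at
every cluster point, which is more than \cite{GZ} assumes.

In this paper, we prove the full theorem of \cite{GZ} from the definitions and
the descent lemma. There are two simplifications.
\begin{itemize}
\item[(i)] We centre at each iterate $z_k$ a ball $B_k$ whose radius tends to
zero, and prove that $B_{k+1}\subseteq B_k$ whenever $B_k$ lies in the KL
neighbourhood. This one inclusion confines the iterates, bounds their length
and identifies their limit. It replaces both the joint induction and the
uniformization, and no summation lemma is needed.
\item[(ii)] We write a full iteration as the minimization of $L+R_k$, with $R_k$
smooth. Testing minimality at $z_k$, near $z_{k+1}$ and at a cluster point gives
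(H1), (H2) and (H3), respectively. No calculus of partial subdifferentials is
needed.
\end{itemize}

Several ingredients are borrowed. The benefit function is that of \cite{GZ}.
The estimate \eqref{key}, followed by the arithmetic--geometric mean
inequality, is the usual KL step \cite{ABS,OCBP}. Our radius is a three-step
form of the tail bound that Frankel et al.\ \cite[proof of Theorem~3]{FGP}
derive once convergence is known; here it is used to prove convergence. Rebjock
and Boumal \cite[Section~3.2]{RB} also deduce confinement from a bound on path
length. Bounding each step by the decrease of a scalar is the classical device
of Kantorovich majorants \cite{Or} and of Caristi's theorem \cite{C}. Finally,
viewing a step as minimizing the objective plus a smooth error comes from
majorization--minimization \cite{M,HPG}. Our contribution is the proof that
results from using these ideas as in (i) and (ii).

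The paper is arranged as follows. Section~2 fixes the definitions and proves
the nested-ball lemma. Section~3 states the algorithm and proves the theorem.
Section~4 concludes.

\section{Preliminaries}

\subsection{Subdifferentials of nonconvex and nonsmooth functions}

All norms are Euclidean. Let $F:\R^d\to(-\infty,+\infty]$ be proper and lower
semicontinuous.

\begin{definition}\label{sub}
Let $\bar z\in\dom F$. A vector $v$ belongs to the Fr\'echet subdifferential
$\hat\partial F(\bar z)$ if
$F(z)\ge F(\bar z)+\langle v,z-\bar z\rangle+o(\|z-\bar z\|)$ as $z\to\bar z$.
It belongs to the limiting subdifferential $\partial F(\bar z)$ if there are
$z_j\to\bar z$ and $v_j\to v$ with $F(z_j)\to F(\bar z)$ and
$v_j\in\hat\partial F(z_j)$. The point $\bar z$ is critical if
$0\in\partial F(\bar z)$.
\end{definition}

Clearly $\hat\partial F\subseteq\partial F$. If $R:\R^d\to\R$ is
differentiable, a first-order expansion of $R$ gives Fermat's rule:
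\begin{equation}\label{fermat}
\bar z\text{ minimizes }F+R\quad\Longrightarrow\quad
-\nabla R(\bar z)\in\hat\partial F(\bar z).
\end{equation}

\subsection{The Kurdyka--{\L}ojasiewicz property}

\begin{definition}\label{KL}
The function $F$ has the KL property at $u^*\in\dom F$ if there are
$\eta\in(0,+\infty]$, a neighbourhood $U$ of $u^*$ and a continuous concave
function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a
continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'\big(F(u)-F(u^*)\big)\operatorname{dist}\big(0,\partial F(u)\big)\ge1
\]
whenever $u\in U$ and $0<F(u)-F(u^*)<\eta$.
\end{definition}

\subsection{Bregman distance}

The Bregman distance of a differentiable convex function $\phi:\R^d\to\R$ is
\[
D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle .
\]
If $\phi$ is $\theta$-strongly convex, then
$D_\phi(x,x')\ge\frac\theta2\|x-x'\|^2$.

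\subsection{Some basic convergence properties}

\begin{lemma}[Descent lemma {\cite[Proposition A.24]{B}}]\label{descent}
If $h:\R^d\to\R$ has a $\kappa$-Lipschitz gradient, then for all $x,x'\in\R^d$,
\[
h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\le\tfrac\kappa2\|x'-x\|^2 .
\]
\end{lemma}

For a sequence $\{z_k\}_{k\ge-2}$ in $\R^d$, write
\[
u_k=(z_k,z_{k-1},z_{k-2}),\qquad \Delta_k=\|z_k-z_{k-1}\|,\qquad
s_k=\Delta_k+\Delta_{k-1}+\Delta_{k-2}.
\]
The three conditions of \cite{ZQ,GZ}, for a proper lower semicontinuous
function $F$ on $\R^{3d}$ and constants $a,b>0$, are the following.
\begin{itemize}
\item[(H1)] $F(u_{k+1})+a\Delta_{k+1}^2\le F(u_k)$ for all $k\ge0$.
\item[(H2)] For all $k\ge1$ there is $w_k\in\partial F(u_k)$ with
$\|w_k\|\le bs_k$.
\item[(H3)] Some subsequence satisfies $u_{k_j}\to u^*$ and
$F(u_{k_j})\to F(u^*)$.
\end{itemize}

\begin{lemma}[Nested balls]\label{balls}
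Suppose that {\rm(H1)--(H3)} hold with $u^*=(z^*,z^*,z^*)$, and that $F$ has the
KL property at $u^*$. Then $\sum_k\Delta_k<\infty$ and $z_k\to z^*$.
\end{lemma}

\begin{proof}
By (H1) and (H3), $h_k=F(u_k)-F(u^*)$ decreases to $0$, and $\Delta_k\to0$.
Take $\eta,U,\varphi$ from Definition~\ref{KL}, and a neighbourhood $W$ of $z^*$
with $W\times W\times W\subseteq U$. For $k\ge1$ so large that $h_k<\eta$, let
$B_k$ be the closed ball with centre $z_k$ and radius
\begin{equation}\label{radius}
r_k=3\Delta_k+2\Delta_{k-1}+\Delta_{k-2}+\frac{4b}{a}\,\varphi(h_k).
\end{equation}
Since $r_k\to0$ and $z_{k_j}\to z^*$, some ball $B_n$ lies in $W$.

Suppose that $B_k\subseteq W$. The ball $B_k$ contains $z_k$, $z_{k-1}$ and
$z_{k-2}$, so $u_k\in U$. Put $\delta_k=\varphi(h_k)-\varphi(h_{k+1})\ge0$. If
$h_k>0$, the KL inequality and (H2) give $bs_k\varphi'(h_k)\ge1$. Hence, by
(H1) and concavity,
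\begin{equation}\label{key}
a\Delta_{k+1}^2\le h_k-h_{k+1}\le bs_k\,\varphi'(h_k)(h_k-h_{k+1})
\le bs_k\delta_k .
\end{equation}
If $h_k=0$, both ends of \eqref{key} vanish. In either case the
arithmetic--geometric mean inequality gives
$s_k+\frac{4b}a\delta_k\ge4\Delta_{k+1}$, and so
\begin{equation}\label{nest}
r_k-r_{k+1}=s_k-3\Delta_{k+1}+\frac{4b}a\,\delta_k\ \ge\ \Delta_{k+1}.
\end{equation}
The radius thus shrinks by at least as much as the centre moves, which means
that $B_{k+1}\subseteq B_k\subseteq W$.

It follows that $B_n\supseteq B_{n+1}\supseteq\cdots$ and that \eqref{nest}
holds for all $k\ge n$. Therefore $\sum_{k>n}\Delta_k\le r_n$. For $k\ge n$ the
closed ball $B_k$ contains all later iterates, hence also $z^*$, so
$\|z_k-z^*\|\le r_k\to0$.
\end{proof}

\section{Two-step inertial Bregman proximal alternating linearized minimization
algorithm}

Let $\phi_1:\R^l\to\R$ and $\phi_2:\R^m\to\R$ have Lipschitz gradients and be
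strongly convex, with moduli $\theta_1$ and $\theta_2$.

\begin{algorithm}[Guo and Zhao \cite{GZ}]\label{alg}
Fix $\alpha_1,\alpha_2\ge0$, and parameters
$\alpha_{1k},\beta_{1k}\in[0,\alpha_1]$ and
$\alpha_{2k},\beta_{2k}\in[0,\alpha_2]$. Write $z_k=(x_k,y_k)$ and start from
$z_{-2}=z_{-1}=z_0\in\dom L$. For $k\ge0$, compute
\begin{equation}\label{scheme}
\begin{cases}
\begin{aligned}
x_{k+1}\in\argmin_{x\in\R^l}\{&f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle
 +D_{\phi_1}(x,x_k)\\
&+\alpha_{1k}\langle x,x_{k-1}-x_k\rangle
 +\alpha_{2k}\langle x,x_{k-2}-x_{k-1}\rangle\},\\
y_{k+1}\in\argmin_{y\in\R^m}\{&g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle
 +D_{\phi_2}(y,y_k)\\
&+\beta_{1k}\langle y,y_{k-1}-y_k\rangle
 +\beta_{2k}\langle y,y_{k-2}-y_{k-1}\rangle\}.
\end{aligned}
\end{cases}
\end{equation}
\end{algorithm}

Both subproblems have proper, lower semicontinuous and coercive objectives, so
the minimizers exist. The following assumption is in force from now on.

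\begin{Assumption}\label{ass}
(i) The map $\nabla_xQ(\cdot,y)$ is $L_1(y)$-Lipschitz for each $y$, and
$\nabla_yQ(x,\cdot)$ is $L_2(x)$-Lipschitz for each $x$.

(ii) There are constants $L_1^+,L_2^+$ with $L_1(y_k)\le L_1^+<\theta_1$ and
$L_2(x_k)\le L_2^+<\theta_2$ for all $k$. We set
$\rho=\min\{\theta_1-L_1^+,\theta_2-L_2^+\}$.
\end{Assumption}

\begin{remark}
Assumption~3.1(ii) of \cite{GZ} introduces $L_i^+$ but, by an evident misprint,
displays lower bounds on the moduli. The upper bounds above are the ones used
in \cite[(3.9)--(3.10)]{GZ}, and they cannot be omitted. Indeed, take $f=g=0$,
$Q=x^2+y^2$, $\phi_i=\frac12|\cdot|^2$ and no inertia; then $z_{k+1}=-z_k$.
\end{remark}

The benefit function of \cite{GZ} is
\begin{equation}\label{H}
\begin{aligned}
H(z,z',z'')&=L(z)+G(z,z',z''),\\
G(z,z',z'')&=\frac{\alpha_1+\alpha_2}2\|z-z'\|^2+\frac{\alpha_2}2\|z'-z''\|^2 .
\end{aligned}
\end{equation}
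To treat the two blocks together, put $\Phi(x,y)=\phi_1(x)+\phi_2(y)$ and
define the vectors
\begin{align*}
q_k&=\big(\nabla_xQ(x_k,y_k),\ \nabla_yQ(x_{k+1},y_k)\big),\\
e_k&=\big(\alpha_{1k}(x_k-x_{k-1}),\ \beta_{1k}(y_k-y_{k-1})\big)\\
&\quad+\big(\alpha_{2k}(x_{k-1}-x_{k-2}),\ \beta_{2k}(y_{k-1}-y_{k-2})\big).
\end{align*}
Note that $\|e_k\|\le\alpha_1\Delta_k+\alpha_2\Delta_{k-1}$. The remainder
\[
R_k(z)=D_\Phi(z,z_k)+\langle q_k-e_k,z-z_k\rangle-Q(z)+Q(z_k)
\]
is a $C^1$ function with $R_k(z_k)=0$. In $L+R_k$ the term $Q(z)$ cancels. Up to
a constant, what is left is the sum of the two objectives in \eqref{scheme}, one
a function of $x$ and the other a function of $y$. Hence
\begin{equation}\label{min}
L(z_{k+1})+R_k(z_{k+1})\le L(z)+R_k(z)\qquad\text{for all }z\in\R^{l+m}.
\end{equation}
In particular, every $L(z_k)$ is finite.

\begin{lemma}\label{dec}
Let $2(\alpha_1+\alpha_2)<\rho$. Then {\rm(H1)} holds for $H$ with
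$a=\frac\rho2-\alpha_1-\alpha_2$. Moreover, $\Delta_k\to0$ and
$L(z_k)\le L(z_0)$ for all $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{descent} from $z_k$ to $(x_{k+1},y_k)$ and from there to
$z_{k+1}$. Together with strong convexity, this gives
\begin{align*}
Q(z_{k+1})-Q(z_k)-\langle q_k,z_{k+1}-z_k\rangle
&\le\tfrac{L_1^+}2\|x_{k+1}-x_k\|^2+\tfrac{L_2^+}2\|y_{k+1}-y_k\|^2\\
&\le D_\Phi(z_{k+1},z_k)-\tfrac\rho2\Delta_{k+1}^2 .
\end{align*}
Taking $z=z_k$ in \eqref{min}, we therefore obtain
\begin{align*}
L(z_k)-L(z_{k+1})\ge R_k(z_{k+1})
&\ge\tfrac\rho2\Delta_{k+1}^2-(\alpha_1\Delta_k+\alpha_2\Delta_{k-1})\Delta_{k+1}\\
&\ge\tfrac{\rho-\alpha_1-\alpha_2}2\Delta_{k+1}^2
 -\tfrac{\alpha_1}2\Delta_k^2-\tfrac{\alpha_2}2\Delta_{k-1}^2\\
&=a\Delta_{k+1}^2+G(u_{k+1})-G(u_k).
\end{align*}
This is (H1). The other claims follow because
$\inf L\le L(z_k)\le H(u_k)\le H(u_0)=L(z_0)$.
\end{proof}

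\begin{lemma}\label{err}
Let $2(\alpha_1+\alpha_2)<\rho$ and let $L$ be coercive. Then $\{z_k\}$ is
bounded, and the following hold.

{\rm(i)} There is $b>0$ such that, for each $k\ge1$, there are
$v_k\in\hat\partial L(z_k)$ and $w_k\in\hat\partial H(u_k)$ of norm at most
$bs_k$.

{\rm(ii)} If $z_{k_j}\to z^*$ and $u^*=(z^*,z^*,z^*)$, then
$L(z_{k_j})\to L(z^*)<\infty$, $u_{k_j}\to u^*$ and $H(u_{k_j})\to H(u^*)$.
\end{lemma}

\begin{proof}
Since $L(z_k)\le L(z_0)$, some closed ball $K$ contains all the points $z_k$ and
$(x_{k+1},y_k)$. Let $M>0$ be a Lipschitz constant on $K$ for both $\nabla Q$ and
$\nabla\Phi$. Then $\|q_k-\nabla Q(z_k)\|\le M\Delta_{k+1}$. As
$\nabla R_k(z)=\nabla\Phi(z)-\nabla\Phi(z_k)+q_k-\nabla Q(z)-e_k$, we get
\begin{equation}\label{grad}
\|\nabla R_k(z)\|\le2M\|z-z_k\|+(M+\alpha_1+\alpha_2)s_{k+1}\qquad(z\in K).
\end{equation}

(i) By \eqref{min}, $z_{k+1}$ minimizes $L+R_k$. Hence $u_{k+1}$ minimizes
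$(H-G)(z,z',z'')+R_k(z)$. Fermat's rule \eqref{fermat} gives
\begin{align*}
v_{k+1}&:=-\nabla R_k(z_{k+1})\in\hat\partial L(z_{k+1}),\\
w_{k+1}&:=(v_{k+1},0,0)+\nabla G(u_{k+1})\in\hat\partial H(u_{k+1}).
\end{align*}
We have $\|v_{k+1}\|\le(3M+\alpha_1+\alpha_2)s_{k+1}$ by \eqref{grad}, and
$\|\nabla G(u_{k+1})\|\le2(\alpha_1+\alpha_2)s_{k+1}$ by \eqref{H}. So
$b=3(M+\alpha_1+\alpha_2)$ works.

(ii) By \eqref{grad}, the functions $R_k$ have a common Lipschitz constant
$\Lambda$ on $K$. Taking $z=z^*\in K$ in \eqref{min} gives
\[
L(z_k)\le L(z^*)+\Lambda\|z_k-z^*\|\qquad(k\ge1).
\]
With lower semicontinuity, this shows that $L(z_{k_j})\to L(z^*)\le L(z_0)$. The
other two limits follow from $\Delta_k\to0$.
\end{proof}

We can now prove the theorem of Guo and Zhao.

\begin{theorem}[{\cite[Theorem 3.1]{GZ}}]\label{main}
Let $\{z_k\}$ be generated by Algorithm~\ref{alg} under Assumption~\ref{ass},
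with $L$ coercive and $2(\alpha_1+\alpha_2)<\rho$. Then $\{u_k\}$ satisfies
{\rm(H1)}, {\rm(H2)} and {\rm(H3)} for $H$. If $H$ has the KL property at a
cluster point $u^*=(z^*,z^*,z^*)$ of $\{u_k\}$, then
\[
\sum_{k=0}^\infty\|z_{k+1}-z_k\|<\infty,\qquad z_k\to z^*,\qquad
0\in\partial H(u^*),\qquad 0\in\partial L(z^*).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{dec} gives (H1). Lemma~\ref{err} gives (H2), the existence of a
cluster point, and (H3) at every cluster point. Lemma~\ref{balls} then gives
finite length and $z_k\to z^*$. By Lemma~\ref{err}, $v_k\to0$ and $w_k\to0$,
while $L(z_k)\to L(z^*)$ and $H(u_k)\to H(u^*)$. So $z^*$ and $u^*$ are critical
by Definition~\ref{sub}.
\end{proof}

\begin{remark}\label{objective}
The conclusion also holds if the KL property is assumed for $L$ at $z^*$, with
data $\eta,U,\varphi$, instead of for $H$. Let $z_k\in U$ and
$0<h_k=H(u_k)-H(u^*)<\eta$. If $L(z_k)-L(z^*)\ge h_k/2$, then
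$bs_k\varphi'(h_k/2)\ge1$, by Lemma~\ref{err}(i) and concavity. Otherwise
$h_k<2G(u_k)\le bs_k^2$. In both cases $bs_k\psi'(h_k)\ge1$, where
\[
\psi(t)=2\varphi(t/2)+2\sqrt{t/b}.
\]
The proof of Lemma~\ref{balls} uses the KL inequality only in this form, so it
applies with $W=U$ and with $\psi$ in place of $\varphi$. For related rules that
transfer the KL property from one function to another, see \cite{LP,JM,WW}.
\end{remark}

\section{Conclusion}

The convergence theorem of Guo and Zhao follows from two inequalities. The
minimality \eqref{min} of the new iterate gives (H1)--(H3), and the decrease
\eqref{nest} of the radii gives finite length and convergence. The algorithm
is unchanged, so we refer to \cite[Section~4]{GZ} for numerical experiments.

\end{document}
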